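\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\bf\large Dependent Weibull-Type Products and the Spectral Radius}
\centerline{\bf\large of Random $k$-Circulants for Every Shift}
\vskip .5cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip .5cm

{\bf Abstract:} The squared spectral radius of a random $k$-circulant matrix is a maximum of geometric means of dependent Weibull-type risks. For centred i.i.d.\ entries with a finite moment of order $p>2$, we find all its limit laws for arbitrary shifts $k=k(n)$. Along subsequences, the squared radius of the scaled matrix either converges to an explicit law or diverges. In the second case the possible non-degenerate limits, after affine normalisation, are exactly the laws $F$ with $-\log F$ completely monotone. For $p>8/3$ we show that the radius divided by the norm of the first row is universal in Kolmogorov distance, uniformly in $k$. The exponent $8/3$ cannot be lowered. The entries may be discrete.

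\section{Introduction}

A positive random variable is a Weibull-type risk if its tail is asymptotic to $\exp(-Lx^a)$ times a regularly varying function. Arendarczyk and D\c{e}bicki (2011) computed the tail of the product of two independent risks of this kind with power prefactors. Hashorva and Weng (2014) allowed the two factors to be dependent, under a condition on their conditional law. One motivation of theirs was a formula of Bose et al.\ (2012) for the geometric mean $G_g=(E_1\cdots E_g)^{1/g}$ of independent unit exponentials: for fixed $g$,
\begin{equation}\label{fixed}
\P\{G_g>x\}\sim g^{-1/2}(2\pi x)^{(g-1)/2}e^{-gx},\qquad x\to\infty .
\end{equation}
This formula was derived in order to study the spectral radius of the random $k$-circulant matrix
$$A_{k,n}=(\xi_{j-ki\ \mathrm{mod}\ n})_{0\le i,j<n},\qquad \xi_0,\xi_1,\dots\ \text{i.i.d.}$$
Its squared eigenvalue moduli are geometric means of periodogram ordinates, which are dependent and approximately exponential.

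Bose et al.\ (2009, Section 1.1) asked for the limit law of the spectral radius for general $k$. Under a moment of order $p>2$ the limit is known to be Gumbel for $k=1$ and $k=n-1$ (Davis and Mikosch (1999)), for $n=k^2+1$ (Bose et al.\ (2009)), and for $n=k^g+1$ with $g$ fixed (Bose et al.\ (2012)). To our knowledge, all earlier results concern products with a bounded number of factors. For a general shift the number of factors can be as large as $(n-1)/2$, and products of many different lengths compete. With discrete entries, a single very small factor can also destroy a long product.

In this paper we answer the question for every shift, under the same moment condition. The Gumbel law turns out to be one case among many. For prime $n$ there is a phase transition when the order of $k$ modulo $n$ is comparable to $\log n$. Beyond it the spectral radius is of order $\sqrt n$, and its limit law has an atom. For composite $n$ an infinite-dimensional family of laws appears. When $p>8/3$ we also resolve the fluctuations inside the atom. All this rests on a comparison theorem for the joint law of arbitrarily many products of periodogram ordinates.

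Nonlinear functionals of the periodogram, taken one at a time, were studied by Fay and Soulier (2001), and first-order results on circulant determinants are discussed in Beker (2025). A transition from Gumbel to normal fluctuations for a different model, products of Ginibre matrices, was found by Jiang and Qi (2017). We use the smooth-maximum form of Lindeberg's method, as in Chernozhukov et al.\ (2013). We also use a small ball estimate in the manner of Hal\'asz (1977), Konyagin and Schlag (1999) and Cook and Nguyen (2021). The main new step is Lemma \ref{sing}, which removes the singularity of the logarithm by resampling a sparse random set of entries.

The paper is organised as follows. Section 2 states the main results, Section 3 applies them to prime dimensions and to fixed shifts, and Section 4 contains the proofs.

\section{Main Results}

Throughout, $\xi,\xi_0,\xi_1,\dots$ are i.i.d.\ real random variables with
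\begin{equation}\label{mom}
\E\xi=0,\qquad \E\xi^2=1,\qquad \E|\xi|^p<\infty\quad\text{for some }p>2 .
\end{equation}
With $\omega=e^{2\pi i/n}$ put
$$\la_t=\frac1{\sqrt n}\sum_{j=0}^{n-1}\xi_j\omega^{jt},\qquad \sigma^2=\frac1n\sum_{j=0}^{n-1}\xi_j^2,\qquad T=\{t\in\mathbb Z:1\le t<n/2\}.$$
A \emph{block} is a non-empty subset of $T$ or one of the \emph{real blocks} $\{0\}$ and, for even $n$, $\{n/2\}$. For a block $C$ let
$$M_C=\Bigl(\prod_{t\in C}|\la_t|^2\Bigr)^{1/|C|}.$$
We write $\P^*$ for probabilities when $\xi$ is standard normal, $\cN$ for a standard normal variable, and $\gamma$ for Euler's constant. Under $\P^*$, disjoint blocks give independent $M_C$. Their law is that of $G_{|C|}$ if $C\subset T$, and that of $\cN^2$ if $C$ is real.

\begin{theo}\label{prod}
Assume \eqref{mom}. There are $\theta,c>0$ such that the following hold for all large $n$, all families $\cC$ of pairwise disjoint blocks and all $x_C>0$.

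(i) If $|C|\le n^\theta$ for all $C\in\cC$, then
$$\Bigl|\P\{M_C\le x_C\ \forall C\in\cC\}-\prod_{C\in\cC}\P^*\{M_C\le x_C\}\Bigr|\le n^{-c}.$$

(ii) With probability at least $1-n^{-c}$, $|\log M_C+\gamma|\le n^{-c}$ for all $C\in\cC$ with $|C|>n^\theta$.

(iii) If $p>8/3$, then, with no restriction on the sizes of the blocks,
$$\bigl|\P\{M_C\le x_C\sigma^2\ \forall C\in\cC\}-\P^*\{M_C\le x_C\sigma^2\ \forall C\in\cC\}\bigr|\le n^{-c}.$$
\end{theo}

We also need a version of \eqref{fixed} that is uniform in $g$. It is a saddlepoint approximation of classical type, see Daniels (1954). Let $\psi=\Gamma'/\Gamma$, and for $s\ge0$ set
\begin{equation}\label{par}
x=e^{\psi(1+s)},\qquad I(x)=s\psi(1+s)-\log\Gamma(1+s),\qquad v=gs^2\psi'(1+s).
\end{equation}
Then $I$ is an increasing bijection from $[e^{-\gamma},\infty)$ to $[0,\infty)$. Denote its inverse by $x_*$, and put $x_*(-\infty)=0$.

\begin{prop}\label{tail}
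We have $\P\{G_g>x\}\le e^{-gI(x)}$. If $g$ and $s$ vary so that $v\to\infty$, then, locally uniformly in $u\in\mathbb R$,
$$\P\{G_g>xe^{u/(gs)}\}\sim e^{-u}\,\frac{e^{-gI(x)}}{\sqrt{2\pi v}} .$$
\end{prop}

Now let $1\le k\le n$, and let $n'$ be the largest divisor of $n$ coprime to $k$. By a formula of Zhou (see Bose et al.\ (2009), Theorem 5), the characteristic polynomial of $n^{-1/2}A_{k,n}$ is
$$z^{n-n'}\prod_O\Bigl(z^{|O|}-\prod_{t\in O}\la_t\Bigr),$$
where $O$ runs over the orbits of $t\mapsto kt$ on the subgroup of order $n'$ of $\mathbb Z/n\mathbb Z$. Identifying $t$ with $-t$ turns these orbits into a family $\cC_{k,n}$ of disjoint blocks. Hence the squared spectral radius of $n^{-1/2}A_{k,n}$ is
$$R=\max_{C\in\cC_{k,n}}M_C .$$
Let $R'$ be the same maximum without the block $\{0\}$. The number $N_0$ of real blocks in $\cC_{k,n}$ is $1$ for odd $n'$ and $2$ for even $n'$. The number of other blocks of size $g\ge1$ is
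$$N_g=\frac1{2g}\sum_{d\mid n',\ d\ge3,\ g_d=g}\varphi(d),\qquad g_d=\min\{h\ge1:k^h\equiv\pm1\ (\mathrm{mod}\ d)\},$$
with $\varphi$ Euler's function. Put
$$F_{k,n}(x)=\P\{\cN^2\le x\}^{N_0}\prod_{g\ge1}\P\{G_g\le x\}^{N_g}.$$

\begin{theo}\label{univ}
Assume \eqref{mom}.

(i) For every $x_0>e^{-\gamma}$, $\ \max_k\sup_{x\ge x_0}|\P\{R\le x\}-F_{k,n}(x)|\to0$ as $n\to\infty$.

(ii) If $p>8/3$, then for some $c>0$ and all large $n$
$$\max_{1\le k\le n}\ \sup_{x>0}\ \bigl|\P\{R/\sigma^2\le x\}-\P^*\{R/\sigma^2\le x\}\bigr|\le n^{-c},$$
and the same holds for $R'$.

(iii) If $\P\{|\xi|>x\}\sim Kx^{-\alpha}$ with $K>0$ and $2<\alpha<8/3$, then the left-hand side in (ii) is bounded away from zero along the primes.
\end{theo}

The next theorem lists the limit laws. They are governed by $\kappa=\max_{g\ge1}g^{-1}\log N_g$, where $\log0=-\infty$.

\begin{theo}\label{class}
Assume \eqref{mom}, and consider sequences of pairs $(k,n)$ with $n\to\infty$.

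(i) If $\kappa$ is bounded above, then along a subsequence the limits
$$N_g^*=\lim_nN_g\quad(g\ge0),\qquad \beta=\lim_{h\to\infty}\lim_n\max_{g\ge h}\frac{\log N_g}{g}\in\{-\infty\}\cup[0,\infty)$$
exist. Along any such subsequence $R$ converges in distribution to the non-degenerate law $F$ given by $F(x)=0$ for $x<x_*(\beta)$ and
$$F(x)=\P\{\cN^2\le x\}^{N_0^*}\prod_{g\ge1}\P\{G_g\le x\}^{N_g^*},\qquad x>x_*(\beta).$$

(ii) If $\kappa\to\infty$, then $R\to\infty$ in probability. A non-degenerate distribution function $F$ is the limit law of $(R-x_n)/a_n$, for some sequence of pairs with $\kappa\to\infty$ and some constants $a_n>0$ and $x_n$, if and only if $-\log F$ is completely monotone on the interior of $\{F>0\}$.
\end{theo}

{\bf Remarks:} a) Every sequence of pairs has a subsequence as in (i) or (ii). By the convergence of types theorem, Theorem \ref{class} therefore gives all non-degenerate limit laws of $R$ under affine normalisation.\\
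b) The class in Theorem \ref{class}(ii) contains the Gumbel law, every Fr\'echet law, and laws with an atom at the left endpoint.\\
c) We make no claim for entries with only two moments. The boundary case $p=8/3$ of Theorem \ref{univ}(ii) is also left open.\medskip

\textbf{Example 1.} Let $n=k^g+1$ with $g\ge2$ fixed. The block sizes $h$ divide $g$. By \eqref{Ng} below, $N_h\le k^h$ and hence $N_g\sim n/(2g)$. Define $x_n$ by $N_g\P\{G_g>x_n\}=1$. For $h<g$, \eqref{fixed} gives $N_h\P\{G_h>x_n+u\}=O(x_n^{(h/g-1)/2})\to0$. So $g(R-x_n)$ is asymptotically Gumbel, which recovers the theorem of Bose et al.\ (2012).\medskip

\textbf{Example 2.} It is not enough that $n$ divides $k^g+1$. For $x\to\infty$ choose primes $q_1\sim2e^x$ and $q_2\equiv1\ (\mathrm{mod}\ 6)$ with $q_1q_2\sim6/\P\{G_3>x\}$. Let $n=q_1q_2$, and let $k$ be $-1$ modulo $q_1$ and of order $6$ modulo $q_2$. Then $n\mid k^3+1$, $N_1=(q_1-1)/2$ and $N_3=(n-q_1)/6$. By Theorem \ref{univ}(i) and \eqref{fixed},
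$$\P\{R-x\le u\}\to\exp(-e^{-u}-e^{-3u}).$$

\section{Applications}

We first consider prime dimensions. Let $n$ be an odd prime, let $1\le k<n$, and let $g$ be the least positive integer with $k^g\equiv\pm1\ (\mathrm{mod}\ n)$. Apart from $\{0\}$ there are $N=(n-1)/(2g)$ blocks, all of size $g$. In the notation \eqref{par}, let $s_n>0$ be the unique solution of $\sqrt{2\pi v}\,e^{gI(x)}=N$, and put $x_n=e^{\psi(1+s_n)}$. Let $\Lambda$ have the Gumbel law $\exp(-e^{-u})$.

\begin{korr}\label{prime}
Assume \eqref{mom} and let $n\to\infty$ through primes. Then, in distribution:

(i) if $g/\log n\to0$, then $g(R-x_n)\to\Lambda$;

(ii) if $(\log n)/g\to\beta\in[0,\infty)$, then $R\to\max\{\cN^2,x_*(\beta)\}$;

(iii) if $p>8/3$ and $N\to\infty$, then $gs_n\log\bigl(R'/(\sigma^2x_n)\bigr)\to\Lambda$;

(iv) if $p>8/3$ and $N$ is fixed, then $\sqrt g\,\bigl(\log(R'/\sigma^2)+\gamma\bigr)\to\max_{i\le N}V_i$, where $(V_i)$ is centred Gaussian with $\E V_iV_j=\frac{\pi^2}6\mathbf 1_{\{i=j\}}-\frac1N$.
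\end{korr}

The atom in (ii) corresponds to the event $R=R'$, and (iii) and (iv) describe the fluctuations of $R'$.

We next consider a fixed shift $k\ge2$. A block of size $g$ in $T$ accounts for $2g$ solutions of $(k^g\pm1)t\equiv0\ (\mathrm{mod}\ n)$. There are at most $2k^g$ such solutions, so
\begin{equation}\label{Ng}
N_g\le k^g/g .
\end{equation}
Hence $\kappa\le\log k$, and Theorem \ref{class}(i) applies. Under \eqref{mom} the spectral radius of $A_{k,n}$ is thus of order $\sqrt n$ for every fixed $k\ge2$, whereas it is of order $\sqrt{n\log n}$ for $k=1$.\medskip

\textbf{Example 3.} Let $k=2$ and $n=2^g-1$, with $g\to\infty$ through primes. All blocks other than $\{0\}$ have size $g$, so $\beta=\log2$. Therefore $R\to\max\{\cN^2,x_*(\log2)\}$ in distribution, where $x_*(\log 2)\approx1.92$.

\section{Proofs}

After decreasing $p$, we may assume that $2<p<3$ and that $\E|\xi|^{p'}<\infty$ for some $p'>p$. We keep $p>8/3$ where this is assumed. Put
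$$B=n^{1/p},\qquad b=B/\sqrt n\to0 .$$
The symbol $\lesssim$ hides constants that do not depend on $n$, the blocks or the thresholds. The constant $c>0$ may change from line to line. As in Erd\H{o}s et al.\ (2013), $U\prec V$ means that for all $\iota,D>0$ we have $\P\{|U|>n^\iota V\}\le n^{-D}$ for large $n$, uniformly in blocks, indices and test functions. If $U$ is polynomially bounded and $V\ge n^{-O(1)}$ is deterministic, this is equivalent to $\|U\|_q\lesssim n^\iota V$ for all $q$ and $\iota$.

Call $X=(X_j)_{0\le j<n}$ \emph{admissible} if its coordinates are independent, $\E X_j=0$, $\E X_j^2=1$, $|X_j|\le2B$ and $\E|X_j|^p\lesssim1$. We form $\la_t$ and $\sigma$ from $X$ as before, and $\partial_j$ denotes the derivative in $X_j$. By Bernstein's inequality, $\la_t$ has bounded moments of every order, and
\begin{equation}\label{basic}
\E|X_j|^i\lesssim B^i/n\quad(i\ge3),\qquad \max_t|\la_t|\prec1,\qquad\sigma^2-1\prec b^2 .
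\end{equation}

\emph{Truncation.} Let $\xi'=\xi\mathbf 1_{\{|\xi|\le B\}}$, $e_i=\E\xi'^i$ and $\pi_n=2B^{-p'}\E|\xi|^{p'}$. Independently, with probability $\pi_n$, replace $\xi'$ by a variable $Y\in[-B,B]$ with
$$\E Y=-(1-\pi_n)e_1/\pi_n,\qquad \E Y^2=e_2+(1-e_2)/\pi_n .$$
Such a $Y$ exists, since $e_1^2\le\pi_n(1-e_2)$ and $1-e_2\le\pi_nB^2/2$ give $(\E Y)^2\le\E Y^2\le B^2$. Doing this for each $\xi_j$ produces an i.i.d.\ admissible vector, the \emph{truncated input}. It equals the original input with probability $1-O(n^{1-p'/p})$.

We shall use two general facts. Let $S$ be a function of independent variables, let $\Delta_j$ be its change when the $j$th variable is resampled, and let $\E_j$ integrate over that variable and its copy. For $q\ge2$,
\begin{equation}\label{ros}
\|S-\E S\|_q\lesssim_q\Bigl\|\Bigl(\sum_j\E_j\Delta_j^2\Bigr)^{1/2}\Bigr\|_q+\Bigl(\sum_j\|\Delta_j\|_q^q\Bigr)^{1/q}.
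\end{equation}
This is Rosenthal's inequality for the Doob martingale, combined with $\|\sum_j\E(W_j|\mathcal F_{j-1})\|_{q/2}\lesssim\|\sum_jW_j\|_{q/2}$ for $W_j\ge0$; see Burkholder (1973) for both. Next, identify $\mathbb C$ with $\mathbb R^2$. If $C\subset T$ and $S=\sum_{t\in C}h_t(\la_t)$ with real $h_t$, the orthogonality of sines and cosines gives
\begin{equation}\label{pars}
\sum_j(\partial_jS)^2=\frac12\sum_{t\in C}|\nabla h_t(\la_t)|^2 .
\end{equation}

Let $Z$ be a standard complex Gaussian variable, so that $\E|Z|^2=1$. Let $\cH_r$ be the class of smooth $h:\mathbb C\to\mathbb R$ with $\E h(Z)P(Z)=0$ for all polynomials $P$ on $\mathbb R^2$ of degree less than $r$. For $r\le0$ this is no restriction. By Gaussian integration by parts, a directional derivative maps $\cH_r$ to $\cH_{r-1}$. Put
$$\|h\|=\max_{i\le m}\sup_z(1+|z|)^{-4}|\nabla^ih(z)|,$$
where $m\ge3$ is the absolute constant of the next lemma.

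\begin{lem}\label{smooth}
There is an absolute constant $m$ with the following property. Let $X$ be admissible, $C\subset T$, $g=|C|$ and $0\le r\le6$. Let $h_t\in\cH_r$ with $\|h_t\|\le1$, and $S=\sum_{t\in C}h_t(\la_t)$. Then for $0\le i\le3$
$$\max_j\sup_{|x|\le2B}B^i\bigl|(\partial_j^iS)|_{X_j=x}\bigr|\prec b^i\sqrt g+gb^r .$$
\end{lem}

\textsc{Proof.} We use induction on $r$, and let the number of derivatives required grow with $r$. The case $r=0$ follows from \eqref{basic}. Let $D_j$ be the derivative in the direction $\omega^{jt}$. Then $n^{i/2}\partial_j^iS=\sum_tD_j^ih_t(\la_t)$ is a sum of the same kind, with $r-i$ in place of $r$. Changing $X_j$ moves each $\la_t$ by $O(b)$. By Taylor's formula in $X_j$, it is therefore enough to show that $S\prec\sqrt g+gb^r$.

We first prove, by a separate induction on $r$, that $|\E h(\la_t)|\lesssim b^r$ for $h\in\cH_r$ with $\|h\|\le1$. For $r\ge1$ let
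$$u(z)=\int_0^\infty\E h\bigl(e^{-y}z+\sqrt{1-e^{-2y}}Z\bigr)\,dy .$$
Then $u\in\cH_r$ and $h=z\cdot\nabla u-\frac12\Delta u$, and the derivatives of $u$ obey the same bounds as those of $h$. We apply to $\la_t\cdot\nabla u=n^{-1/2}\sum_jX_jD_ju$ the cumulant expansion (Lytova and Pastur (2009), Proposition 3.1)
$$\E X_jf(X_j)=\sum_{i=0}^l\frac{\mathrm{cum}_{i+1}(X_j)}{i!}\E f^{(i)}(X_j)+O\Bigl(\E|X_j|^{l+2}\sup_{|x|\le2B}|f^{(l+1)}(x)|\Bigr),$$
with $l=r+1$. The terms with $i=0$ vanish. Those with $i=1$ cancel $\frac12\E\Delta u$, because $n^{-1}\sum_jD_j^2=\frac12\Delta$ for $t\in T$. By \eqref{basic} and induction, those with a given $i\ge2$ contribute $O(b^{i+1}b^{(r-i-1)_+})$. The remainder is $O(b^{l+2})$. Hence $|\E S|\lesssim gb^r$.

For the fluctuations let $A_i=\max_j\sup_x|(\partial_j^iS)|_{X_j=x}|$. By the induction hypothesis, $BA_1+B^2A_2\prec\sqrt g+gb^r$. Expanding around $X_j=0$, we get
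$$|\Delta_j|\lesssim BA_1,\qquad \E_j\Delta_j^2\lesssim(\partial_jS)^2+(X_j^2+\E X_j^4)A_2^2 .$$
By \eqref{basic} and \eqref{pars}, $\sum_j(X_j^2+\E X_j^4)\prec B^4$ and $\sum_j(\partial_jS)^2\prec g$. Now \eqref{ros}, with $q$ arbitrarily large, gives $S-\E S\prec\sqrt g+gb^r$. \QED

\begin{lem}\label{ball}
The event $\cE=\{\min_{t\in T}|\la_t|\ge n^{-2}\}$ has probability $1-O(n^{-1}\log n)$ for the original input.
\end{lem}

\textsc{Proof.} Let $t\in T$ have order $d\ge3$ in $\mathbb Z/n\mathbb Z$. The points $\omega^{jt}$ run $n/d$ times through the $d$th roots of unity. There is $c_1>0$ such that
\begin{equation}\label{cos}
\sum_j\bigl(1-\cos(w\cdot\omega^{jt})\bigr)\gtrsim n\min(|w|^2,1),\qquad w\in\mathbb R^2,\ |w|\le c_1d .
\end{equation}
For $|w|\le1$ this follows from $\sum_j(w\cdot\omega^{jt})^2=n|w|^2/2$. For $|w|>1$, the average of the cosines is a Riemann sum within $2\pi c_1$ of the Bessel function $J_0(|w|)$, and $\sup_{y\ge1}J_0(y)<1$.

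Choose $K$ such that $1/K\le|\xi_0-\xi_1|\le K$ with positive probability, and let $U$ be $\xi_0-\xi_1$ conditioned on this event. Then $|\E e^{iy\xi}|\le\exp(-c\,\E(1-\cos yU))$. By Jensen's inequality and \eqref{cos}, the characteristic function of $W=\sqrt n\la_t$ has modulus at most $e^{-cn\min(|w|^2,1)}$ for $|w|\le L=c_1d/K$. Esseen's inequality gives
$$\P\{|W|\le1/L\}\lesssim L^{-2}\int_{|w|\le L}|\E e^{iw\cdot W}|\,dw\lesssim\frac1{nd^2}.$$
For large $n$ we have $n^{-3/2}\le1/L$. At most $d$ frequencies have order $d$, and we sum over $d\le n$. \QED

Fix a smooth radial function $\ell_1\ge\log|z|^2$ that is non-decreasing in $|z|$ and equals $\log|z|^2$ for $|z|\ge1$. Fix also a smooth radial $\chi$ with $\mathbf 1_{\{|z|\le1\}}\le\chi\le\mathbf 1_{\{|z|\le2\}}$. For $0<\rho\le1$ put $\ell_\rho(z)=\log\rho^2+\ell_1(z/\rho)$. Then $|\nabla^i\ell_\rho|\lesssim(\rho+|z|)^{-i}$ for $i\ge1$, $\int(\ell_\rho-\log|z|^2)\lesssim\rho^2$, and
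\begin{equation}\label{sand}
0\le\ell_\rho(z)-\log|z|^2\le K_0\log n\cdot\mathbf 1_{\{|z|\le\rho\}}\qquad\text{for }|z|\ge n^{-2},
\end{equation}
with a constant $K_0$. Let $\Pi$ be the orthogonal projection, in $L^2$ of the law of $Z$, onto polynomials of degree at most $3$. For radial $h$ we have $\Pi h=c_0(h)+c_2(h)(|z|^2-1)$ with $|c_0(h)|+|c_2(h)|\lesssim\int|h|$. Since $\E\log E_1=-\gamma$ and $\mathrm{Cov}(\log E_1,E_1)=1$, we have $\Pi\log|z|^2=-\gamma+|z|^2-1$. Define
$$f(z)=\log|z|^2+\gamma-(|z|^2-1),\qquad f_\ve=\ell_\ve-\Pi\ell_\ve\in\cH_4 .$$
Note that $\|f_\ve\|\lesssim\ve^{-m}$.

\begin{lem}\label{sing}
Let $0<\theta<1$ and $0<\eta\le\theta/(4m)$. Put $\tau=n^{-\eta}$, $\nu=\tau^{1/4}$ and $\ve=\tau^m$. For the truncated input and $C\subset T$ with $g=|C|>n^\theta$,
$$\mathbf 1_{\cE}\sum_{t\in C}(f-f_\ve)(\la_t)\prec\nu\sqrt g+\ve gb^4 .$$
\end{lem}

\textsc{Proof.} \emph{Step 1: splitting off a bounded part.} The variable $\xi$ takes both signs. So there are a bounded centred variable $U\not\equiv0$ and a constant $\tau_0>0$, independent of $n$, such that the law of $X_j$ dominates $\tau_0$ times the law of $U$. We may take $\tau_0\E U^2\le1/2$. For $\tau'\in\{\tau,\tau_0\}$ we can then write
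$$X_j=\mathbf 1_{\{j\in J\}}U_j+X_j' .$$
Here $J$ contains each index independently with probability $\tau'$, the $X_j'$ are i.i.d.\ and vanish on $J$, and the $U_j$ are i.i.d.\ copies of $U$ independent of $\cG=\sigma(J,X')$. Put $\vartheta=\tau'\E U^2$. Then $X'/\sqrt{1-\vartheta}$ is admissible. Given $X$, the events $\{j\in J\}$ are independent, with probabilities at most $\tau'/\tau_0$. Write accordingly $\la_t=\zeta_t+\mu_t$, where $\mu_t$ comes from $X'$.

Let $h$ satisfy $\int|\nabla^ih|\lesssim_in^{i/3}$ for every $i$. We claim that
\begin{equation}\label{four}
\E\bigl(h(\la_t)\mid\cG\bigr)-\E_Zh(\mu_t+\sqrt\vartheta Z)\prec\tau'^{-3}n^{-1/2}\int|h|+n^{-10}.
\end{equation}
By Bernstein's inequality, the covariance matrix of $\zeta_t$ given $J$ differs from $\frac\vartheta2\mathrm{Id}$ by $O_\prec(n^{-1/2})$. For $|w|\le n^{2/5}$, expand the logarithm of the conditional characteristic function of $\zeta_t$ to third order. This shows that the characteristic function differs from $e^{-\vartheta|w|^2/4}$ by
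$$O_\prec\bigl(n^{-1/2}(|w|^2+|w|^3)e^{-\vartheta|w|^2/8}\bigr),$$
uniformly in $w$. For $|w|>n^{2/5}$ we use $|\hat h(w)|\lesssim(n^{1/3}/|w|)^i$ with large $i$. Fourier inversion gives \eqref{four}.

Let $\bar\Delta_j$ be the oscillation of a function $S$ of $X$ as $U_j$ ranges over the support of $U$. Applying \eqref{ros} conditionally on $\cG$, we get
\begin{equation}\label{cond}
\|S-\E(S\mid\cG)\|_q\lesssim_q\Bigl\|\Bigl(\sum_{j\in J}\bar\Delta_j^2\Bigr)^{1/2}\Bigr\|_q .
\end{equation}

\emph{Step 2: counting small factors.} Let $\mathsf n(\rho)=\#\{t\in C:|\la_t|\le\rho\}$. We show that
\begin{equation}\label{count}
\mathsf n(\rho)\prec g\rho^2+\sqrt g,\qquad0<\rho\le1 .
\end{equation}
By monotonicity we may assume $\rho\ge n^\iota g^{-1/4}$, with $\iota>0$ arbitrarily small. Take $\tau'=\tau_0$, $h(z)=(1+|z|^2/\rho^2)^{-2}$ and $S=\sum_{t\in C}h(\la_t)$, so that $\mathsf n(\rho)\le4S$. By \eqref{four}, $\|\E(S\mid\cG)\|_q\lesssim g\rho^2$.

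We have $|\nabla^ih|\lesssim\rho^{-i}h$, and a change of $U_j$ moves $\la_t$ by $O(n^{-1/2})=o(\rho)$. Hence $\bar\Delta_j\lesssim|\partial_jS|+S/(n\rho^2)$. By \eqref{pars} and \eqref{cond},
$$\|S\|_q\lesssim g\rho^2+\rho^{-1}\|S\|_q^{1/2}+n^{-2\iota}\|S\|_q .$$
So $\|S\|_q\lesssim g\rho^2+\rho^{-2}\lesssim g\rho^2$, which proves \eqref{count}.

\emph{Step 3: resampling a sparse set.} From now on $\tau'=\tau$. Put $\rho_0=\nu^{1/2}g^{-1/4}$, and note that $n^{-1/3}\le\rho_0\le g^{-1/4}\le\ve$. Let $h$ be either $\ell_{\rho_0}-\ell_\ve$ or $\chi(\cdot/\rho_0)$, and let $S=\sum_{t\in C}h(\la_t)$. In both cases $h$ is radial and supported in $|z|\le2\ve$, $\int|h|\lesssim\ve^2$, and $|\nabla^ih|\lesssim(\rho_0+|z|)^{-i}$ for $i\ge1$.

Summing \eqref{count} over dyadic scales gives
$$V:=\sum_{t\in C}(\rho_0+|\la_t|)^{-2}\mathbf 1_{\{|\la_t|\le3\ve\}}\prec g+\sqrt g/\rho_0^2\lesssim g/\nu .$$
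By Taylor's formula, $\bar\Delta_j^2\lesssim w_j:=(\partial_jS)^2+V^2/n^2$, and $w_j$ is a function of $X$ alone. By \eqref{pars} for the sum, and by the Cauchy--Schwarz inequality and \eqref{count} for the maximum,
$$\sum_jw_j\lesssim V+\frac{V^2}n\prec\frac g{\nu^2},\qquad\max_jw_j\lesssim\frac{\mathsf n(2\ve)V}n+\frac{V^2}{n^2}\prec\frac{\tau g}{\nu^2}.$$
Bernstein's inequality for the random set $J$, conditionally on $X$, yields
$$\sum_{j\in J}w_j\prec\tau\sum_jw_j+\max_jw_j\prec\tau g/\nu^2=\nu^2g .$$
By \eqref{cond}, $S-\E(S\mid\cG)\prec\nu\sqrt g$.

\emph{Step 4: the conditional mean.} Let $H(z)=\E h(\sqrt{1-\vartheta}\,z+\sqrt\vartheta Z)$ and $\mu_t'=\mu_t/\sqrt{1-\vartheta}$. By \eqref{four},
$$\E(S\mid\cG)=\sum_{t\in C}H(\mu_t')+O_\prec(\ve\sqrt g).$$
Differentiating the Gaussian kernel gives $\|H\|\lesssim\tau^{-m}\ve^2=\ve$. So Lemma \ref{smooth}, applied to $X'/\sqrt{1-\vartheta}$, gives $\sum_t(H-\Pi H)(\mu_t')\prec\ve(\sqrt g+gb^4)$.

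The map $h\mapsto H$ is an Ornstein--Uhlenbeck operator, and it commutes with $\Pi$. Hence
$$\Pi H(\mu_t')=c_0(h)+c_2(h)(|\mu_t|^2+\vartheta-1).$$
Moreover $\sum_t(|\la_t|^2-|\mu_t|^2-\vartheta)\prec\sqrt g$. This follows from \eqref{cond}, \eqref{pars}, the identity $\E(|\la_t|^2\mid\cG)=|\mu_t|^2+|J|\E U^2/n$ and the bound $|J|/n-\tau\prec n^{-1/2}$. Together with Step 3, we obtain
\begin{equation}\label{hh}
\sum_{t\in C}(h-\Pi h)(\la_t)\prec\nu\sqrt g+\ve gb^4 .
\end{equation}

For $h=\chi(\cdot/\rho_0)$ the coefficients of $\Pi h$ are $O(\rho_0^2)$, and $g\rho_0^2=\nu\sqrt g$. Thus $\mathsf n(\rho_0)\prec\nu\sqrt g+\ve gb^4$. The coefficients of $\Pi(\ell_{\rho_0}-\log|z|^2)$ are also $O(\rho_0^2)$. By \eqref{sand}, the stated bound therefore holds with $f-f_{\rho_0}$ in place of $f-f_\ve$. For $f_{\rho_0}-f_\ve$ it is \eqref{hh} with $h=\ell_{\rho_0}-\ell_\ve$. \QED

\textsc{Proof of Theorem \ref{prod}.} We work with the truncated input, at a cost of $n^{-c}$ in probability. Define $\theta$ by $n^{3\theta}=b^{-1/2}$. Call a block in $T$ \emph{short} if $g=|C|\le n^\theta$ and \emph{long} otherwise. We use $\tau,\nu,\ve$ from Lemma \ref{sing}, with $\eta$ sufficiently small in terms of $p$.

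For a long block, Lemmas \ref{smooth} and \ref{sing} give, on $\cE$,
$$\log M_C+\gamma=\frac1g\sum_{t\in C}\bigl(|\la_t|^2-1+f(\la_t)\bigr)\prec\ve^{-m}(g^{-1/2}+b^2).$$
With Lemma \ref{ball} this proves (ii).

We now prove (iii). The proof of (i) is the same with $\sigma$ replaced by $1$. There are then no long blocks, and $p>8/3$ is used only for those.

\emph{Step 1: smooth statistics.} For $C\subset T$ put
$$Y_C=\sqrt g\,(\log(M_C/\sigma^2)+\gamma),\qquad y_C=\sqrt g\,(\log x_C+\gamma).$$
A real block $\{t\}$ is represented by the two statistics $\la_t/\sigma$ and $-\la_t/\sigma$, each with threshold $\sqrt{x_C}$. The event of interest is $\{Y\le y\}$, understood coordinatewise. We define approximations $F^\pm$ as follows.

For a real block, $F^+=F^-$ is $\la_t$ or $-\la_t$, respectively. For a short block, let $\ve_0=n^{-2\theta}$, $\ell^+=\ell_{\ve_0}$ and $\ell^-=\ell_{\ve_0}-K_0\log n\cdot\chi(\cdot/\ve_0)$, and put
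$$F_C^\pm=g^{-1/2}\sum_{t\in C}(\ell^\pm(\la_t)+\gamma).$$
For a long block put
$$F_C^\pm=g^{-1/2}\Bigl(\sum_{t\in C}f_\ve(\la_t)+Q_C\Bigr),\qquad Q_C=\sum_{t\in C}(|\la_t|^2-\sigma^2).$$
For every block in $T$ we have the identity
\begin{equation}\label{ident}
\sqrt g\,Y_C=\sum_{t\in C}f(\la_t)+Q_C+g(\sigma^2-1-\log\sigma^2).
\end{equation}
The last term is $O_\prec(gb^4)$, and $\sqrt n\,b^4=n^{4/p-3/2}$ is a negative power of $n$ because $p>8/3$. Put $\delta=\nu^{1/2}$. By \eqref{basic}, \eqref{sand} and Lemmas \ref{ball} and \ref{sing}, with probability at least $1-n^{-c}$,
\begin{equation}\label{YF}
F^--\delta\le Y\le F^++\delta\quad\text{in all coordinates}.
\end{equation}
This holds under $\P^*$ as well.

\emph{Step 2: the quadratic forms.} Let $X$ be any admissible vector and $C$ a long block. The form $Q_C$ has no diagonal terms, and
$$W_{jC}:=g^{-1/2}\partial_jQ_C=\sum_{l\ne j}w_C(j-l)X_l,\qquad w_C(u)=\frac2{n\sqrt g}\sum_{t\in C}\cos\frac{2\pi tu}n .$$
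We have $|w_C|\le2\sqrt g/n$ and $\sum_uw_C(u)^2=2/n$, where $u$ runs over $\mathbb Z/n\mathbb Z$. Let $w^*=\max_C|w_C|$ and $W_j=\max_C|W_{jC}|$. We treat the blocks with $g\le\sqrt n$ and $g>\sqrt n$ separately and use $\sum_C|C|\le n$. This gives
$$\sum_uw^*(u)^p\lesssim n\cdot n^{-3p/4}+\sum_{C:|C|>\sqrt n}\frac1n\Bigl(\frac{\sqrt{|C|}}n\Bigr)^{p-2}\lesssim n^{1-3p/4}.$$

Let $a\ge n^{-1/2}$. Outside an event of probability $O(a^{-p}n^{1-3p/4})$, all terms of all the sums $W_{jC}$, for a given $j$, are at most $a$ in modulus. After truncating the terms at $a$, each sum has mean $O(a)$ and variance $O(a^2)$. Bernstein's inequality gives
$$\P\{W_j>a\log^2n\}\lesssim a^{-p}n^{1-3p/4}+n^{-D}\qquad\text{for every }D.$$
Since $W_j$ is polynomially bounded, integration yields
\begin{equation}\label{W}
\E W_j^p\lesssim(\log n)^{2p+1}\bigl(n^{-p/2}+n^{1-3p/4}\bigr).
\end{equation}
As $p>8/3$, the right-hand side is $O(n^{-1-c})$.

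\emph{Step 3: replacement.} Let $F$ be $F^+$ or $F^-$, and set $W_{jC}=0$ for short and real blocks. For admissible $X$, outside an event of probability $n^{-D}$, we have
\begin{equation}\label{der}
|\partial_j^iF_C-\mathbf 1_{\{i=1\}}W_{jC}|\le\Gamma B^{-i},\qquad\Gamma=n^\eta\bigl(b^{1/2}+\ve^{-m}(b+\sqrt n\,b^4)\bigr),
\end{equation}
for $i=1,2,3$, all $C$ and all values $|x|\le2B$ of $X_j$. For long blocks this is Lemma \ref{smooth} with $r=4$. For short blocks it follows from $B^i|\partial_j^iF_C|\lesssim\sqrt g\,(b/\ve_0)^i\log n$, and for real blocks it is obvious. In part (i) we take $\Gamma=n^\eta b^{1/2}$. For small $\eta$ we have $\Gamma\le1$.

Put $L=\delta^{-1}\log n$. Composing a smooth step function with a smooth maximum (Chernozhukov et al.\ (2013)) gives, for any $y'$, a function $\Phi$ with
$$\mathbf 1_{\{z\le y'\}}\le\Phi(z)\le\mathbf 1_{\{z\le y'+\delta\}},$$
whose partial derivatives of order $i\le3$ have absolute values summing to $O(L^i)$.

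Let $\phi(x)$ be $\Phi(F)$ evaluated at $X_j=x$, and assume \eqref{der}. If $W_j\le1/B$, then $|\phi'''|\lesssim L^3(W_j^3+\Gamma B^{-3})$. If $W_j>1/B$, then $|\phi''|\lesssim L^2W_j^2$ and $|\phi'''|\lesssim L^3W_j^3$. In both cases, since $2<p<3$,
$$\bigl|\phi(x)-\phi(0)-x\phi'(0)-\tfrac12x^2\phi''(0)\bigr|\lesssim L^3|x|^p(W_j^p+\Gamma/n),\qquad|x|\le2B .$$
On the exceptional event the derivatives of $\phi$ are polynomially bounded.

Now replace the coordinates of the truncated input one at a time by those of the truncated Gaussian input. All intermediate vectors are admissible, the first two moments agree, and $W_j$ does not depend on $X_j$. By \eqref{W}, $\E\Phi(F)$ changes in total by $O(n^{-c})$, provided $\eta$ is small. With \eqref{YF}, we conclude that both $\P\{Y\le y\}$ and $\P^*\{Y\le y\}$ lie, up to $n^{-c}$, between
$$\P^*\{F^+\le y-2\delta\}\quad\text{and}\quad\P^*\{F^-\le y+2\delta\}.$$

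\emph{Step 4: anti-concentration.} It remains to bound, for the untruncated Gaussian input, the probability that $F_C^-\le y_C+2\delta$ for all $C$ while $F_C^+>y_C-2\delta$ for some $C$. It suffices to do this separately for four groups of blocks. The real blocks contribute $O(\delta)$.

For $C\subset T$ let $E_t=|\la_t|^2$ and $Y_C^\circ=g^{-1/2}\sum_{t\in C}(\log E_t+\gamma)$. For $0<u\le1$ and every real $a$,
\begin{equation}\label{haz}
\P^*\{a-u<Y_C^\circ\le a\}\lesssim u\log n\cdot\P^*\{Y_C^\circ>a-u\}+n^{-2}.
\end{equation}
Indeed, multiplying all $E_t$ by $e^{-h}$, with $h=u/\sqrt g$, lowers $Y_C^\circ$ by $u$. The likelihood ratio of this change is $\exp(gh-(e^h-1)\sum_{t\in C}E_t)$. It is at least $1-O(u\log n)$ outside an event of probability $n^{-2}$.

We also use the following observation. Let $A_C^-\subset A_C^+$ be pairs of events, independent for different $C$, with $\P^*(A_C^+\setminus A_C^-)\le a\,\P^*(A_C^+)+O(n^{-2})$. Then the probability that some $A_C^+$ occurs and no $A_C^-$ occurs is at most $a+O(1/n)$. To see this, consider the first $C$ for which $A_C^+$ occurs.

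For the short blocks take $A_C^\pm=\{F_C^\pm>y_C\mp2\delta\}$. The event $A_C^+$ is increasing in the $E_t$. By Harris' inequality,
$$\P^*\bigl(A_C^+\cap\{\min_{t\in C}|\la_t|<2\ve_0\}\bigr)\le4g\ve_0^2\,\P^*(A_C^+).$$
If no $|\la_t|$ is below $2\ve_0$, then $F_C^\pm=Y_C^\circ$, and always $Y_C^\circ\le F_C^+$. By \eqref{haz}, the observation applies with $a\lesssim n^{-3\theta}+\delta\log n$.

For the long blocks with $g\le\delta^{1/2}n$ we have $\sqrt g\log\sigma^2\prec\delta^{1/4}$ under $\P^*$. By \eqref{YF}, with probability $1-O(n^{-c})$ all of them satisfy $|F_C^\pm-Y_C^\circ|\le\delta^{1/5}$. We apply the observation and \eqref{haz} to the events $\{Y_C^\circ>y_C\mp3\delta^{1/5}\}$. The contribution is $O(\delta^{1/5}\log n+n^{-c})$.

At most $\delta^{-1/2}$ blocks remain. With probability $1-O(n^{-c})$, they all satisfy $F_C^\pm=Y_C^\circ-\sqrt g(\sigma^2-1)+O(\delta)$. Given the frequencies outside $C$, the variable $Y_C^\circ-\sqrt g(\sigma^2-1)$ is a constant plus
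$$g^{-1/2}\sum_{t\in C}\bigl(\log E_t-\tfrac{2g}nE_t\bigr).$$
The summands are i.i.d., with variance at least $\pi^2/6-1$ and bounded third moments. By the Berry--Esseen theorem, this sum falls in a given interval of length $O(\delta)$ with probability $O(\delta+g^{-1/2})=O(\delta)$. A union bound gives $O(\delta^{1/2})$. All four contributions are $O(n^{-c})$. \QED

\textsc{Proof of Proposition \ref{tail}.} Tilt each $E_i$ by $E_i^s/\Gamma(1+s)$. Then $\log E_i$ has a log-concave density, with mean $\psi(1+s)$ and variance $\psi'(1+s)$. Let $q$ be the tilted density of the standardised sum $\sum_{i\le g}\log E_i$. We have
$$\P\{G_g>xe^{u/(gs)}\}=e^{-gI(x)}v^{-1/2}\int_u^\infty e^{-w}q(w/\sqrt v)\,dw .$$
Taking $u=0$ gives the upper bound.

If $v\to\infty$, then along subsequences $g\to\infty$, or $g$ is bounded and $s\to\infty$. In the first case the standardised sum is asymptotically normal by Lyapunov's theorem, since standardised log-concave laws have bounded third moments. In the second case each summand is asymptotically normal. Log-concave densities that converge weakly to the normal law converge uniformly (Cule and Samworth (2010), Proposition 2). The claim follows by dominated convergence. \QED

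\textsc{Proof of Theorem \ref{univ}.} For (i), Theorem \ref{prod}(ii) allows us to discard the blocks with $|C|>n^\theta$, under both $\P$ and $\P^*$. We then apply Theorem \ref{prod}(i). Part (ii) is a special case of Theorem \ref{prod}(iii).

For (iii), let $n$ be prime and $k$ a primitive root, so that the blocks are $\{0\}$ and $T$. Put $S_4=\sum_j\xi_j^4$. We show that
\begin{equation}\label{heavy}
\frac{n-1}2\bigl(\log(M_T/\sigma^2)+\gamma\bigr)=\frac{S_4}{8n}+o_\P(n^{4/\alpha-1}).
\end{equation}
Use Lemma \ref{sing} with $\theta=1/2$. First choose $\eta$ small in terms of $\alpha$, and then $p<\alpha$ close to $\alpha$. Since $2<\alpha<8/3$, we can arrange that
$$\ve nb^4+\ve^{-m}(\sqrt n+nb^6)\le n^{4/\alpha-1-c}.$$

Let $P(z)=\frac12(|z|^4-4|z|^2+2)$. Then $\E P(Z)^2=1$ and $\E P(Z)\log|Z|^2=-\frac12$. So $f_\ve$ is the sum of $(-\frac12+O(\ve^2))P$ and a function in $\cH_6$. Also $Q_T=(\sigma^2-\la_0^2)/2=O_\P(1)$ and $\sigma^2-1=O_\P(n^{2/\alpha-1})$. By \eqref{ident} and Lemmas \ref{smooth}--\ref{sing}, the left-hand side of \eqref{heavy} equals
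\begin{equation}\label{heavy2}
-\frac12\sum_{t\in T}P(\la_t)+\frac n4(\sigma^2-1)^2+o_\P(n^{4/\alpha-1}).
\end{equation}

Next, $\sum_{t=0}^{n-1}|\la_t|^4=n^{-1}\sum\xi_{j_1}\xi_{j_2}\xi_{j_3}\xi_{j_4}$, where the sum is over $j_1+j_2\equiv j_3+j_4\ (\mathrm{mod}\ n)$. The terms with $\{j_1,j_2\}=\{j_3,j_4\}$ sum to $2n^2\sigma^4-S_4$. Those with four distinct indices have a sum of $L^2$ norm $O(n^{3/2})$. As $n$ is odd, the remaining terms add up to $2\sum_j\xi_j^2\sum_{l\ne j}\xi_l\xi_{2j-l}$, which has $L^1$ norm $O(n^{3/2})$. Therefore
$$\sum_{t\in T}P(\la_t)=\frac n2(\sigma^2-1)^2-\frac{S_4}{4n}+O_\P(\sqrt n),$$
and \eqref{heavy} follows from \eqref{heavy2}.

Since $n^{-4/\alpha}S_4$ converges to a positive stable law, $\P\{R/\sigma^2\le e^{-\gamma}\}\to0$. Under $\P^*$, the variable $\sqrt n(\log(M_T/\sigma^2)+\gamma)$ is asymptotically centred normal, non-degenerate and independent of $\la_0$. Hence $\P^*\{R/\sigma^2\le e^{-\gamma}\}\to\frac12\P\{\cN^2\le e^{-\gamma}\}>0$. \QED

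\textsc{Proof of Theorem \ref{class}.} (i) The subsequence exists by a diagonal argument, since $N_g\le e^{g\kappa}$. If $\beta=-\infty$, the block sizes are bounded, and Theorem \ref{prod}(i) gives the claim.

Let $\beta\ge0$. For $x>x_*(\beta)$ we have $I(x)>\beta$. By Proposition \ref{tail},
$$\lim_{h\to\infty}\limsup_n\sum_{g\ge h}N_g\P\{G_g>x\}=0 .$$
So $F_{k,n}(x)\to F(x)$, and Theorem \ref{univ}(i) applies.

For the left part of $F$, choose $g_n\to\infty$ with $N_{g_n}\ge1$ and $g_n^{-1}\log N_{g_n}\to\beta$. If $e^{-\gamma}<x<x_*(\beta)$, then $N_{g_n}\P\{G_{g_n}>x\}\to\infty$ by Proposition \ref{tail}, and so $\P\{R\le x\}\to0$. For $x<e^{-\gamma}$, take one block $C$ of size $g_n$. Then $M_C\to e^{-\gamma}$ in probability, by Theorem \ref{prod}(i), (ii) and the law of large numbers, and again $\P\{R\le x\}\to0$. Finally, $F(x)<1$ for all $x$, and $F(x)\to1$ as $x\to\infty$ because $N_g^*\le e^{O(g)}$. So $F$ is a non-degenerate distribution function.

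(ii) The bound $\P\{G_g>x\}\ge e^{-gx}$ gives $F_{k,n}(x)\to0$ for every $x$, so $R\to\infty$ in probability. As $x\to\infty$ we have $s\sim x$ and $I'(x)=s/x\to1$, while the derivative of $\log v$ in $x$ is $O(1/x)$. By Proposition \ref{tail}, uniformly in $g\ge1$ and $a\ge0$,
\begin{equation}\label{ratio}
\P\{G_g>x+a\}=\P\{G_g>x\}\exp\bigl(-(1+o(1))ga+o(1)\bigr),\qquad x\to\infty .
\end{equation}
Also, uniformly in $(k,n)$,
$$-\log F_{k,n}(x)=(1+o(1))\sum_{g\ge1}N_g\P\{G_g>x\}+o(1),\qquad x\to\infty .$$

Suppose that $(R-x_n)/a_n$ has the limit law $F$. Let $u_0$ be a continuity point with $F(u_0)>0$, so that $x_n+a_nu_0\to\infty$. Let $\mu_n$ be the measure with mass $N_g\P\{G_g>x_n+a_nu_0\}$ at the point $ga_n$, for $g\ge1$. Its total mass tends to $-\log F(u_0)$. By Theorem \ref{univ}(i) and \eqref{ratio}, at continuity points $u>u_0$,
$$-\log F(u)=\lim_n\int e^{-y(u-u_0)}\mu_n(dy).$$
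By the continuity theorem for Laplace transforms, $-\log F$ is completely monotone on $(u_0,\infty)$. This proves necessity.

For sufficiency, note that the set of attainable laws is closed under weak limits, by a diagonal argument, and under affine changes of variable. Let $u_*\ge-\infty$ be the left endpoint of $F$. By Bernstein's theorem,
$$-\log F(u)=\int_{(0,\infty)}e^{-yu}\mu(dy),\qquad u>u_*.$$
Discretise $\mu$, and if $u_*$ is finite add a term $e^{-y(u-u_*)}$ with $y\to\infty$. This exhibits $F$ as a weak limit of laws $\exp(-\sum_{i\le r}c_ie^{-y_iu})$ with $c_i,y_i>0$. By the prime number theorem, $(y_1,\dots,y_r)$ can be approximated by scalar multiples of vectors of distinct odd primes. So it suffices to attain these laws when the $y_i$ are distinct odd primes $g_i$.

Let $x\to\infty$. By the prime number theorem for arithmetic progressions, there are primes $q_i\equiv1\ (\mathrm{mod}\ g_i)$ with $q_i\sim2g_ic_i/\P\{G_{g_i}>x\}$. They are distinct for large $x$, since $\log q_i\sim g_ix$. Put $n=q_1\cdots q_r$, and choose $k$ of order $g_i$ modulo each $q_i$. For each non-empty $A\subset\{1,\dots,r\}$ there are $\prod_{i\in A}(q_i-1)/(2g_A)$ blocks of size $g_A=\prod_{i\in A}g_i$, and these are all the blocks in $T$. In particular $\kappa\to\infty$.

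By \eqref{fixed}, $N_{g_i}\P\{G_{g_i}>x+u\}\to c_ie^{-g_iu}$. If $|A|\ge2$, then
$$\log\bigl(N_{g_A}\P\{G_{g_A}>x+u\}\bigr)\sim x\Bigl(\sum_{i\in A}g_i-\prod_{i\in A}g_i\Bigr)\to-\infty .$$
By Theorem \ref{univ}(i), $R-x$ has the required limit law. \QED

\textsc{Proof of Corollary \ref{prime}.} Both $v$ and $gI(x)$ increase with $s$ and are comparable to $g\min(s^2,s)$. So $s_n$ is well defined, and $N\to\infty$ implies that $v\to\infty$ and $v\lesssim\log N$. By Proposition \ref{tail}, if $N\to\infty$, then
\begin{equation}\label{gum}
\P^*\{R'\le x_ne^{u/(gs_n)}\}\to\exp(-e^{-u}).
\end{equation}

In case (i) we have $x_n\sim s_n\to\infty$, and the claim follows from \eqref{gum} and Theorem \ref{univ}(i). Case (ii) is Theorem \ref{class}(i), with $N_0^*=1$ and $N_g^*=0$ for $g\ge1$.

By Theorem \ref{univ}(ii), it is enough to prove (iii) and (iv) under $\P^*$. In (iii) we have $gs_n\lesssim\sqrt{g\log N}+\log N=o(\sqrt n)$. Hence $gs_n\log\sigma^2\to0$ in probability, and \eqref{gum} applies. In (iv), for the blocks $C_1,\dots,C_N$,
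$$Y_{C_i}=g^{-1/2}\sum_{t\in C_i}(\log E_t+\gamma)-N^{-1}g^{-1/2}\sum_{t\in T}(E_t-1)+o_\P(1).$$
The multivariate central limit theorem, with $\mathrm{Var}\log E_1=\pi^2/6$ and $\mathrm{Cov}(\log E_1,E_1)=1$, completes the proof. \QED

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arendarczyk, M. and D\c{e}bicki, K. (2011). Asymptotics of supremum distribution of a Gaussian process over a Weibullian time. \emph{Bernoulli} 17, 194--210.
\item Beker, A. (2025). Limiting spectral laws for sparse random circulant matrices. arXiv:2504.13833.
\item Bose, A., Hazra, R.S. and Saha, K. (2012). Product of exponentials and spectral radius of random $k$-circulants. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 424--443.
\item Bose, A., Mitra, J. and Sen, A. (2009). Large dimensional random $k$ circulants. arXiv:0903.0128.
\item Burkholder, D.L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.
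\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
\item Cook, N.A. and Nguyen, H.H. (2021). Universality of the minimum modulus for random trigonometric polynomials. \emph{Discrete Analysis} 2021:20.
\item Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 254--270.
\item Daniels, H.E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.
\item Davis, R.A. and Mikosch, T. (1999). The maximum of the periodogram of a non-Gaussian sequence. \emph{Ann. Probab.} 27, 522--536.
\item Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.
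\item Fay, G. and Soulier, P. (2001). The periodogram of an i.i.d.\ sequence. \emph{Stochastic Process. Appl.} 92, 315--343.
\item Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8, 197--211.
\item Hashorva, E. and Weng, Z. (2014). Tail asymptotic of Weibull-type risks. arXiv:1405.2455.
\item Jiang, T. and Qi, Y. (2017). Spectral radii of large non-Hermitian random matrices. \emph{J. Theoret. Probab.} 30, 326--364.
\item Konyagin, S.V. and Schlag, W. (1999). Lower bounds for the absolute value of random polynomials on a neighborhood of the unit circle. \emph{Trans. Amer. Math. Soc.} 351, 4963--4980.
\item Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \emph{Ann. Probab.} 37, 1778--1840.
\end{list}

\end{document}
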